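\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\vol}{\mathrm{vol}}

\title{Graham-Type Bounds for Packing Cubes\\ with Order Constraints in Every Direction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how large a cubical container must be when every coordinate direction carries its own partial order. The dimension $d\geq2$ is fixed. If each order is a disjoint union of chains with at most $\ell$ elements each, then $n$ unit cubes fit into a cube of side $n^{1/d}+O(\ell)$. This is an analogue of Graham's bound for list scheduling. For arbitrary orders of height at most $\ell$ whose connected components have at most $m$ elements, side $n^{1/d}+O(\ell^{1-1/d}m^{1/d})$ suffices, and the second term is best possible as a function of $\ell$ and $m$. For unit cubes and forests, we obtain a constant-factor approximation. For cubes of different sizes with chain constraints, the worst-case ratio between the optimal side and the lower bounds from volume and critical path is $\Theta(\log n)$. The main tool is a discrepancy argument on a grid whose cells grow towards the center of the container.
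\end{abstract}

\section{Introduction}

\paragraph{Scheduling and Order Constraints}
A schedule can be long because there is much work to do, or because the precedence order contains a long chain. Graham's analysis of list scheduling~\cite{Graham} shows that there is no third reason: $n$ unit jobs with a longest chain of $\ell$ jobs can be finished on $M$ machines within time $n/M+\ell$. In geometric terms, $n$ unit cubes with an arbitrary order in \emph{one} direction fit into a $d$-dimensional cube of side $\lceil n^{1/d}\rceil+\ell$.

\paragraph{Orders in Several Directions}
Fekete, K\"ohler, and Teich~\cite{FKT} developed an exact algorithm for packing with order constraints, and observed that it also handles separate orders in several directions. One of their benchmarks, \texttt{square21-2mat}, is of this kind. It asks for the smallest square holding 21 squares, with one family of disjoint chains constrained horizontally and another one vertically. It is the only instance that they did not solve to optimality.

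This suggests the following question. \emph{Do volume and critical path still determine the size of the container when every direction is ordered?} List scheduling does not apply, because choosing the boxes for the next row also means choosing their columns, and those choices constrain all later rows. Moreover, a bound of Graham's type leaves little room. For unit cubes it allows no more empty volume than that of a boundary layer of thickness $O(\ell)$, however large the container is.

\paragraph{Related Work}
For one ordered direction, Augustine, Banerjee, and Irani~\cite{ABI} gave an $O(\log n)$-approximation for strip packing. They also showed that area and critical path can underestimate the height of a strip of fixed width by a logarithmic factor. Das and Sun~\cite{DS} proved that the related problem of scheduling with precedence constraints and one resource has no constant-factor approximation unless $\mathrm P=\mathrm{NP}$.

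For two directions, Bandyapadhyay, Bhowmick, and Varadarajan~\cite{BBV} gave a constant-factor approximation for layout adjustment. There the sorted order of all rectangle centers is prescribed along both axes, so no relative order has to be chosen. Placement constraints in floorplanning have been treated heuristically~\cite{YCH}. We know of no published worst-case bound for partial orders in two or more directions.

Closest in method is the theorem of Leighton, Maggs, and Rao~\cite{LMR}. It schedules a job shop with unit operations within a constant factor of load plus job length, provided that no job visits a machine twice. For unit cubes and chains, fixing all coordinates but one leaves a job shop whose machines are the lines of the grid. However, jobs may revisit these machines, and the other coordinates have to be found first. We take from~\cite{LMR} the idea of delaying shorter and shorter pieces of a chain by smaller and smaller amounts. We choose the delays by the method of Beck and Fiala~\cite{BF}, applied to dyadic boxes as in~\cite{Beck}. We then pass from a discrepancy bound to a matching, as Laczkovich~\cite{Lacz} did for uniformly spread point sets. The additional ingredient is a nonuniform grid. It absorbs the rounding errors of all scales at an additive cost, even in the plane.

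\paragraph{Results of this paper}
Fix $d\geq2$. We show that $n$ unit cubes with disjoint chains of at most $\ell$ elements in each direction fit into a cube of side
\[
n^{1/d}+O(\ell).
\]
An additive term of order $\ell$ can be necessary even when $\ell=o(n^{1/d})$. This differs from the case of chains in one direction, where McNaughton's rule~\cite{McN} gives side $\max\{\lceil n^{1/d}\rceil,\ell\}$.

More generally, if all orders have height at most $\ell$ and components of at most $m$ elements, then side
\[
n^{1/d}+O\bigl(\ell^{1-1/d}m^{1/d}\bigr)
\]
suffices. Up to a constant factor, the second term is what a single component may require. For orders whose Hasse diagrams are forests, side $O(n^{1/d}+\ell)$ suffices regardless of $m$. These packings can be found in deterministic polynomial time.

For cubes of arbitrary sizes with total volume $a^d$ and disjoint chains of length at most $\ell$, we obtain side $(1+\varepsilon)a+O(\varepsilon^{-1}\ell\log n)$, and we show that the logarithm is necessary. For general boxes with chains we obtain a polylogarithmic factor in its place. The table lists the worst-case ratio between the optimal side and the larger of the two trivial lower bounds.

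\begin{center}
\begin{tabular}{lll}
\hline
items & order in each direction & worst-case ratio\\
\hline
unit cubes & disjoint chains, or a forest & $\Theta(1)$\\
cubes of arbitrary sizes & disjoint chains & $\Theta(\log n)$\\
unit cubes & arbitrary & $\Theta(n^{(d-1)/d^2})$\\
\hline
\end{tabular}
\end{center}

Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:unit} states a sufficient condition for a tight packing and derives the bounds for unit cubes. Section~\ref{sec:proof} proves that the condition suffices. Section~\ref{sec:sizes} deals with different sizes, and Section~\ref{sec:lower} contains the lower bounds.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Problem instances}
An instance consists of a set $V$ of $n$ axis-parallel boxes with sides $w_i(v)$, and partial orders $P_i=(V,\prec_i)$ for $i=1,\dots,d$. A \emph{packing of side $s$} places the boxes in $[0,s]^d$ with disjoint interiors, so that their lower corners $p(v)$ satisfy
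\[
p_i(u)+w_i(u)\leq p_i(v)\qquad\text{whenever }u\prec_i v.
\]
The smallest possible side is $\OPT$. We write $a$ for the $d$th root of the total volume. The \emph{length} of a chain of $P_i$ is the sum of the $w_i(v)$ over its elements. The \emph{critical path} is the largest length of a chain in any direction. Both $a$ and the critical path are lower bounds for $\OPT$.

\paragraph{Orders}
The \emph{Hasse diagram} of an order has an arc $(u,v)$ whenever $v$ covers $u$. \emph{Components} and \emph{forests} refer to its underlying undirected graph. The \emph{height} is the largest number of elements in a chain. An order consists of \emph{disjoint chains} if every component is a chain.

\paragraph{Conventions}
The dimension $d\geq2$ is fixed, and all implied constants depend only on $d$. Running times count arithmetic operations on real numbers, including roots. The vector $e_i$ is the $i$th unit vector. An \emph{$i$-segment of length $s$} is a set $\{z,z+e_i,\dots,z+(s-1)e_i\}\subset\mathbb Z^d$. A \emph{dyadic interval} is a set $\{j2^k,\dots,(j+1)2^k-1\}$, and a \emph{dyadic box} is a product of $d$ dyadic intervals. The \emph{variation} of $\varphi:\mathbb Z\to\mathbb R$ is $\sum_x|\varphi(x)-\varphi(x-1)|$.

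\section{Packing Unit Cubes}\label{sec:unit}

In this section and the next, all boxes are unit cubes, so $a=n^{1/d}$.

\subsection{Cutting an Order into Pieces}
If the two ends of an arc are kept about $2^k$ apart, they can be shifted independently by about $2^k$. We can afford this only for a few arcs on each path, but we need the parts that move together to be small.

To express this, give every arc $e$ of a Hasse diagram an integer label $\kappa(e)\geq0$. For $k\geq1$, the \emph{$k$-pieces} are the components of the graph on $V$ formed by the arcs with label less than $k$. For $\omega,L\geq1$, we speak of an \emph{$(\omega,L)$-labeling} if the following conditions hold.
\begin{enumerate}[\bf S1:]
\item On every directed path, the sum of the numbers $2^{\kappa(e)}$ is at most $L$.
\item For every $k\geq1$ with $2^k\leq a$, every $k$-piece has at most $\omega2^{5k/4}$ elements.
\end{enumerate}
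These conditions concern each order separately. No assumption is needed on how the orders interact.

\begin{theorem}\label{th:label}
Given $n$ unit cubes and an $(\omega,L)$-labeling of each of $P_1,\dots,P_d$, a packing of side $n^{1/d}+O(\omega^{1/d}L)$ can be found in time polynomial in $n$, $\omega$, and $L$.
\end{theorem}

The proof is given in Section~\ref{sec:proof}. We first describe two applications.

\subsection{Height and Component Size}

\begin{theorem}\label{th:main}
Let $1\leq\ell\leq m$ be integers. Suppose that each $P_i$ has height at most $\ell$ and components of at most $m$ elements. Then a packing of the $n$ unit cubes of side $n^{1/d}+O(\ell^{1-1/d}m^{1/d})$ can be found in polynomial time.
\end{theorem}

\begin{proof}
Let $\omega=\lceil m/\ell\rceil$ and consider a component of $P_i$. Repeatedly removing its minimal elements gives at most $\ell$ antichains. Split each of them into as few parts of size at most $\omega$ as possible. This gives at most $\ell+m/\omega\leq2\ell$ parts. Numbering them in order defines a strictly increasing map $\lambda$ from the component to $\{0,\dots,2\ell-1\}$ that takes each value at most $\omega$ times.

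Let $r_k=\lfloor2^{5k/4}\rfloor$. Label an arc $(u,v)$ with the largest $k\geq1$ for which $\lfloor\lambda(u)/r_k\rfloor\neq\lfloor\lambda(v)/r_k\rfloor$, or with $0$ if there is none. The value $\lfloor\lambda/r_k\rfloor$ is constant on a $k$-piece, so {\bf S2} holds. A directed path has fewer than $\ell$ arcs, and at most $2\ell/r_k$ of them have label $k\geq1$. Hence {\bf S1} holds with
\[
L=\ell+\sum_{k\geq1}2^k\cdot\frac{2\ell}{r_k}=O(\ell).
\]
Now apply Theorem~\ref{th:label}.
\end{proof}

Taking $m=\ell$ gives the analogue of Graham's bound.

\begin{corollary}\label{cor:chains}
If each $P_i$ consists of disjoint chains with at most $\ell$ elements each, then $n$ unit cubes have a packing of side $n^{1/d}+O(\ell)$.
\end{corollary}

\subsection{Forests}
For trees we cut according to both depth and subtree size. Similar partitions are used for storing trees in external memory~\cite{DIL}.

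\begin{theorem}\label{th:forest}
If each $P_i$ is a forest of height at most $\ell$, then a packing of the $n$ unit cubes of side $O(n^{1/d}+\ell)$ can be found in polynomial time. In particular, $\OPT$ can be approximated within a constant factor.
\end{theorem}

\begin{proof}
Root each tree arbitrarily, and let $n_v$ be the number of vertices in the subtree of $v$. Let $K=\lfloor\log_2a\rfloor$. For $1\leq k\leq K$, put $r_k=\lceil2^{9k/8}\rceil$ and $B_k=2^{k/8}$. Call the edge between a vertex $u$ and its child $v$ a \emph{$k$-cut} if $r_k$ divides the depth of $v$, or if $\lfloor\log_{B_k}n_u\rfloor\neq\lfloor\log_{B_k}n_v\rfloor$. Label each edge with the largest $k$ for which it is a $k$-cut, or with $0$ if there is none.

A $k$-piece contains no $k$-cut. If its top vertex is $u$, then its leaves have disjoint subtrees of more than $n_u/B_k$ vertices each. So it has at most $B_k$ leaves, and each downward path in it has at most $r_k$ vertices. This gives {\bf S2} with $\omega=2$.

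A directed path of the Hasse diagram is the union of at most two downward paths of a rooted tree. It therefore contains at most $\ell/r_k+2+16(\log_2n)/k$ edges that are $k$-cuts. Since $\log_2n<d(K+1)$, condition {\bf S1} holds with
\[
L=\ell+\sum_{k=1}^K2^k\Bigl(\frac{\ell}{r_k}+2+\frac{16\log_2n}{k}\Bigr)=O(\ell+a).
\]
Theorem~\ref{th:label} completes the proof.
\end{proof}

\section{From Labelings to Packings}\label{sec:proof}

We first assign every cube $v$ to a \emph{cell} $q(v)\in\mathbb Z^d$, so that comparable cubes are well separated. A cell may receive many cubes. We then choose the sizes of the cells and place each cube in or next to its cell.

\paragraph{Offsets and shifts}
Give each arc $e$ of the Hasse diagram of $P_i$ the weight $3\cdot2^{\kappa(e)}$. The \emph{offset} $o_i(v)$ is the largest weight of a directed path ending in $v$. With $\Lambda=\lfloor3L\rfloor+1$, condition {\bf S1} gives $0\leq o_i(v)\leq\Lambda-1$. The cell of $v$ will have coordinates
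\[
q_i(v)=o_i(v)+\sigma_i(v),
\]
for suitable \emph{shifts} $\sigma_i(v)\in\{0,\dots,b-1\}$. We want the numbers of cubes in the cells to be close to their expectations under independent random shifts.

\paragraph{Rounding}
We use the following form of the Beck--Fiala theorem~\cite{BF}; see also Karp et al.~\cite{Karp}. The standard proof is included for completeness.

\begin{lemma}[Beck, Fiala]\label{lem:BF}
Consider finitely many random vectors with mean zero. Suppose that each takes finitely many values, all of $\ell_1$-norm at most $T$. In polynomial time we can select one value of each vector so that every coordinate of the sum has absolute value at most $2T$.
\end{lemma}

\begin{proof}
Treat the probabilities as variables, and call a variable \emph{floating} if it lies strictly between $0$ and $1$. Call a coordinate \emph{active} if the absolute values of its entries, summed over the values with floating probability, exceed $2T$.

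Suppose there are $M>0$ floating variables. Then fewer than $M/2$ coordinates are active, and at most $M/2$ of the vectors have a floating variable. Hence we can move the floating variables along a line that preserves the total probability of each vector and the expected sum in each active coordinate. Move until another variable becomes $0$ or $1$, and repeat. The expected sum in a coordinate stays zero until the coordinate is inactive. Afterwards it changes by at most $2T$ in total.
\end{proof}

\begin{lemma}\label{lem:shift}
There is a constant $c\geq1$, depending only on $d$, with the following property. Let $1\leq b\leq a$, and let $\pi$ be a probability distribution on $\mathbb Z$ that is positive and concave on $\{0,\dots,b-1\}$ and zero elsewhere. Put
\[
\mu(z)=\sum_{v\in V}\prod_{i=1}^d\pi\bigl(z_i-o_i(v)\bigr).
\]
In polynomial time we can find shifts in $\{0,\dots,b-1\}$ such that:
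\begin{enumerate}[1)]
\item If $u\prec_iv$, then $q_i(v)\geq q_i(u)+3$.
\item The number of cubes $v$ with $q(v)=z$ is $\mu(z)+F_1(z)+\dots+F_d(z)$, where the sum of $F_i$ over any $i$-segment of length $s$ has absolute value at most $c\,\omega s^{1/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K=\lfloor\log_2b\rfloor$. For $0\leq k\leq K$, let $\mathcal I_k$ be the partition of $\{0,\dots,b-1\}$ into $\lfloor b/2^k\rfloor$ consecutive intervals of $2^k$ points, with the remainder added to the last interval. Its intervals have at least $2^k$ and fewer than $2^{k+1}$ points, and $\mathcal I_{k-1}$ refines $\mathcal I_k$. The partition $\mathcal I_K$ has one interval, and $\mathcal I_0$ consists of singletons.

Let $\pi_I$ be $\pi$ conditioned on an interval $I$. Concavity gives $1\geq\frac12(|I|-1)\max\pi_I$, and so $\max\pi_I\leq3/|I|$. As $\pi_I$ is unimodal, its variation is at most $6/|I|$.

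\emph{The procedure.} Each cube $v$ holds an interval $I_i(v)$ in each direction, initially $\{0,\dots,b-1\}$. For $k=K,\dots,1$ and $i=1,\dots,d$, we perform step $(k,i)$. Before this step, the cubes of each $k$-piece of $P_i$ hold a common interval $I\in\mathcal I_k$ in direction $i$. The piece replaces it by one of the intervals $I'\in\mathcal I_{k-1}$ contained in $I$. The invariant is preserved because every $(k-1)$-piece lies in a $k$-piece. At the end, $I_i(v)=\{\sigma_i(v)\}$.

Whatever choices are made, the ends of an arc $(u,v)$ with label $\kappa$ receive shifts in a common interval of $\mathcal I_{\min\{\kappa,K\}}$. These shifts differ by at most $2^{\kappa+1}-2$. Thus
\[
q_i(v)-q_i(u)\geq3\cdot2^\kappa-(2^{\kappa+1}-2)\geq3,
\]
which proves 1).

\emph{One step.} Define the \emph{current density} by
\[
z\longmapsto\sum_{v\in V}\prod_{j=1}^d\pi_{I_j(v)}\bigl(z_j-o_j(v)\bigr).
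\]
Initially it is $\mu$, and at the end it counts the cubes in each cell. If $v$ replaces $I$ by $I'$ in step $(k,i)$, its term changes by
\[
f_{v,I'}(z)=(\pi_{I'}-\pi_I)\bigl(z_i-o_i(v)\bigr)\prod_{j\neq i}\pi_{I_j(v)}\bigl(z_j-o_j(v)\bigr).
\]
Let $g_{v,I'}(z)=\sum_{x\geq0}f_{v,I'}(z-xe_i)$. If $I'$ is chosen with probability $\pi(I')/\pi(I)$, then both functions have mean zero.

All intervals involved have at least $2^{k-1}$ points, so each factor of $f_{v,I'}$ has variation $O(2^{-k})$. In $g_{v,I'}$ the $i$th factor is replaced by its partial sums. These vanish outside $I+o_i(v)$ and have variation $\|\pi_{I'}-\pi_I\|_1\leq2$. Consequently, each of
\[
2^{kd}f_{v,I'}\qquad\text{and}\qquad2^{k(d-1)}g_{v,I'}
\]
is a product of $d$ functions of one variable with variation $O(1)$. Each factor is supported in an interval of fewer than $2^{k+1}$ points that does not depend on $I'$.

A function $\varphi$ supported in such an interval $[x_0,x_1]$ satisfies
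\[
\varphi=\sum_{x=x_0}^{x_1}\bigl(\varphi(x)-\varphi(x-1)\bigr)\mathbf 1_{[x,x_1]}.
\]
Split each $[x,x_1]$ into its maximal dyadic subintervals. There are at most $2(k+1)$ of them, each with at most $2^k$ points. Multiplying these expansions, we write $2^{kd}f_{v,I'}$ and $2^{k(d-1)}g_{v,I'}$ as combinations of indicator functions of dyadic boxes with sides at most $2^k$. Both coefficient vectors have $\ell_1$-norm $O(k^d)$. They depend linearly on the $i$th factor, so they have mean zero.

For each $k$-piece and each choice of $I'$, concatenate the two coefficient vectors and sum over the cubes of the piece. By {\bf S2}, the result has $\ell_1$-norm $O(\omega2^{5k/4}k^d)$. We make the choices of all $k$-pieces by Lemma~\ref{lem:BF}. Let $F_{k,i}$ and $G_{k,i}$ be the sums of the selected functions $f_{v,I'}$ and $g_{v,I'}$ over all $v$. A point lies in $(k+1)^d$ dyadic boxes with sides at most $2^k$. Since $d\geq2$, we obtain for all $z$
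\begin{align*}
|F_{k,i}(z)|&=O\bigl(\omega\,2^{5k/4}k^{2d}\,2^{-kd}\bigr)=O\bigl(\omega2^{-2k/3}\bigr),\\
|G_{k,i}(z)|&=O\bigl(\omega\,2^{5k/4}k^{2d}\,2^{-k(d-1)}\bigr)=O\bigl(\omega2^{k/3}\bigr).
\end{align*}

\emph{All steps.} Put $F_i=\sum_kF_{k,i}$, and consider an $i$-segment of length $s$. For $2^k>s$, we use the first estimate at each of its points. For $2^k\leq s$, we use the second one: the sum of $F_{k,i}(z)=G_{k,i}(z)-G_{k,i}(z-e_i)$ over the segment telescopes. The sum of $F_i$ over the segment therefore has absolute value
\[
O\Bigl(\omega\sum_{2^k\leq s}2^{k/3}+\omega s\sum_{2^k>s}2^{-2k/3}\Bigr)=O(\omega s^{1/3}).\qedhere
\]
\end{proof}

\paragraph{A nonuniform grid}
The excess on a segment can be absorbed either by the cell that follows it or by spare volume in its own cells. We can afford substantial spare volume only near the walls of the container. So we let the cells grow towards the center, with thickness proportional to the $d$th root of the number of cells between them and the wall. The $d$th power of this profile is concave, which allows us to replace all offsets by their average.

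\begin{proof}[Proof of Theorem~\ref{th:label}]
\emph{The distribution.} For an integer $b\geq1$, define the concave function
\[
\theta(x)=2+\frac{\min\{x,\,b-1-x\}}{\Lambda}\qquad(x\in\mathbb R).
\]
It is at least $1$ on $[-\Lambda,b-1+\Lambda]$. Let $Z=\sum_{x=0}^{b-1}\theta(x)^{1/d}$, and let $\pi(x)=\theta(x)^{1/d}/Z$ for $x\in\{0,\dots,b-1\}$.

Put $S_0=(2dc\,\omega)^{1/d}$, with $c$ as in Lemma~\ref{lem:shift}. Choose the largest $b$ with $Z\leq a/S_0$, or $b=1$ if there is none. Since $Z\geq b$, we have $b\leq a$. Increasing $b$ by one adds a single term to $Z$, and this term is at most twice the largest previous term. Hence $S=\max\{S_0,a/Z\}$ satisfies
\begin{equation}\label{eq:S}
S_0\leq S\leq3S_0,\qquad SZ\leq a+2S_0.
\end{equation}
Apply Lemma~\ref{lem:shift} to $\pi$. Let $X=\{0,\dots,b-1+\Lambda\}$. All cells $q(v)$ and $q(v)+e_i$ lie in $X^d$.

Let $\bar o_i$ be the average of $o_i(v)$ over $V$. For $x\in X$ and $z\in X^d$, put
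\[
t_i(x)=\theta(x-\bar o_i)\geq1,\qquad t(z)=\min_it_i(z_i).
\]
The inequality $(Z\pi)^d\leq\theta$ holds at all integers of $[-\Lambda,b-1+\Lambda]$. H\"older's inequality, followed by Jensen's inequality for $\theta$, gives
\begin{equation}\label{eq:mu}
\mu(z)\leq Z^{-d}\prod_{i=1}^d\Bigl(\sum_{v\in V}\theta\bigl(z_i-o_i(v)\bigr)\Bigr)^{1/d}
\leq\frac n{Z^d}\prod_{i=1}^dt_i(z_i)^{1/d}
\leq S^d\prod_{i=1}^dt_i(z_i)^{1/d}.
\end{equation}

\emph{The cells.} Starting at the origin, divide the $i$th axis into consecutive layers indexed by $x\in X$, of thickness
\[
h_i(x)=S\,t_i(x)^{1/d}\bigl(1+t_i(x)^{-5/3}\bigr)\geq1.
\]
Each cell $z\in X^d$ becomes a box of volume $\vol(z)=\prod_ih_i(z_i)$. From \eqref{eq:mu} and $\prod_it_i(z_i)^{1/d}\geq t(z)$, we get
\begin{equation}\label{eq:vol}
\vol(z)\geq S^dt(z),\qquad\vol(z)-\mu(z)\geq S^dt(z)^{-2/3}.
\end{equation}

Next we bound the total thickness. The function $\theta^{1/d}$ is concave on $[-\Lambda,b-1+\Lambda]$ and symmetric about $(b-1)/2$. Therefore
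\[
\sum_{x=0}^{b-1}t_i(x)^{1/d}
=\frac12\sum_{x=0}^{b-1}\Bigl(\theta(x-\bar o_i)^{1/d}+\theta(x+\bar o_i)^{1/d}\Bigr)\leq Z.
\]
The other $\Lambda$ layers have $t_i(x)\leq3$. Finally, $1/d-5/3\leq-7/6$, so
\[
\sum_{x\in X}t_i(x)^{1/d-5/3}\leq2\sum_{j\geq0}(1+j/\Lambda)^{-7/6}=O(\Lambda).
\]
By \eqref{eq:S}, the total thickness in each direction is at most
\begin{equation}\label{eq:side}
S\bigl(Z+O(\Lambda)\bigr)\leq a+O(\omega^{1/d}L).
\end{equation}

\emph{The matching.} A \emph{slot} is a unit cube with integer corners. Allow $v$ to use every slot that meets the interior of one of the cells $q(v),q(v)+e_1,\dots,q(v)+e_d$. If $u\prec_iv$, then by Lemma~\ref{lem:shift} an entire layer, of thickness at least $1$, separates the cells of $u$ from those of $v$. So every slot allowed for $u$ has a smaller $i$th coordinate than every slot allowed for $v$. Thus any assignment of distinct allowed slots is a packing, and its side exceeds \eqref{eq:side} by at most $1$.

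It remains to check Hall's condition. Let $U\subseteq V$, let $A=q(U)$, and let $A^+$ be the set of cells $z+e_i\notin A$ with $z\in A$ and $1\leq i\leq d$. The number of slots allowed for $U$ is at least the total volume of $A\cup A^+$. Hence it suffices to prove, for each $i$,
\begin{equation}\label{eq:hall}
d\sum_{z\in A}F_i(z)\leq\sum_{z\in A}\bigl(\vol(z)-\mu(z)\bigr)+\sum_{z\in A^+}\vol(z).
\end{equation}
Indeed, averaging \eqref{eq:hall} over $i$ shows that the number of cubes with $q(v)\in A$ is at most that volume.

Partition $A$ into maximal $i$-segments. Consider one of length $s$, and let $z^*\in A^+$ be the cell following it. Its contribution to the left side of \eqref{eq:hall} is at most
\[
dc\,\omega s^{1/3}\leq\tfrac12S^ds^{1/3}.
\]
If $s\leq t(z^*)$, this is at most $\vol(z^*)$ by \eqref{eq:vol}. Now suppose that $s>t(z^*)$. The function $t$ changes by at most $1$ between adjacent cells, so $t(z)\leq2s$ on the segment. By \eqref{eq:vol}, the sum of $\vol(z)-\mu(z)$ over the segment is at least
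\[
s\,S^d(2s)^{-2/3}\geq\tfrac12S^ds^{1/3}.
\]
Different segments are disjoint and are followed by different cells, and all terms on the right side of \eqref{eq:hall} are nonnegative. This proves \eqref{eq:hall}. A bipartite matching algorithm now finds the packing.
\end{proof}

\section{Boxes of Different Sizes}\label{sec:sizes}

For items of different sizes, a logarithmic loss is unavoidable (Proposition~\ref{prop:log}). This leaves enough room for independent random shifts. We keep different sizes in separate slabs, in the spirit of the divide-and-conquer algorithm of~\cite{ABI}. Within a cell we use the following consequence of a theorem in~\cite{MM}.

\begin{theorem}[Meir, Moser]\label{th:MM}
If $x_1,\dots,x_d>w$, then any set of cubes with sides at most $w$ and total volume at most $\prod_i(x_i-w)$ can be packed into a box with sides $x_1,\dots,x_d$.
\end{theorem}

\begin{theorem}\label{th:sizes}
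Let $0<\varepsilon\leq1$. Consider $n\geq2$ boxes of total volume $a^d$, where each $P_i$ consists of disjoint chains of length at most $\ell$. Then
\[
\OPT\leq(1+\varepsilon)a+O\bigl(\varepsilon^{-d-1}\ell\log^dn\bigr).
\]
If all boxes are cubes, then $\OPT\leq(1+\varepsilon)a+O(\varepsilon^{-1}\ell\log n)$. Such packings can be found in randomized polynomial time.
\end{theorem}

\begin{proof}
Scale so that $\ell=1$. If $\varepsilon<1/n$, side $n$ is within both bounds, and it is achieved by following a linear extension in each direction. So assume $\varepsilon\geq1/n$. It suffices to obtain the leading factor $1+O(\varepsilon)$.

\emph{Classes.} Enlarge all sides shorter than $n^{-2}$ to $n^{-2}$. This adds at most $d/n\leq d\varepsilon$ to the volume. In the case of cubes, the \emph{nominal side} of a cube is its side rounded up to a power of $2$. In the general case, we enlarge every side to a power of $1+\varepsilon$ and call the results the nominal sides. In both cases, the nominal sides along a chain sum to at most $4$. Increasing $a$ to $(1+O(\varepsilon))\max\{a,1\}$, we may assume that the volume is still at most $a^d$.

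Boxes with equal nominal sides $w_{\tau,1},\dots,w_{\tau,d}$ form a \emph{class} $\tau$. Let $\vol_\tau$ be their total volume. The number of classes is at most some $Q\geq\log_2n$, with $Q=O(\log n)$ for cubes and $Q=O(\varepsilon^{-d}\log^dn)$ in general. Put $S=\lceil2Q/\varepsilon\rceil$ and $a'=a+8S$. Class $\tau$ uses its own grid, with spacing $Sw_{\tau,i}$ in direction $i$.

\emph{Cells.} For each component of each $P_i$, choose a starting point independently and uniformly in $[0,a]$. From there, reserve consecutive intervals for the boxes of the chain, of length $2Sw_{\tau,i}$ for a box of class $\tau$. Each box takes the first interval of its grid that lies in its reserved interval. This assigns every box to a cell of its grid within $[0,a']^d$. A given grid interval is taken with probability at most $\beta_i=\min\{1,Sw_{\tau,i}/a\}$.

Fix a cell of class $\tau$, and measure volume in units of $\prod_iw_{\tau,i}$. Let $Y_i$ be $\prod_{j>i}\beta_j$ times the volume of those boxes of the class whose first $i$ intervals agree with the cell. Then $Y_0\leq S^d\vol_\tau/a^d$, and $Y_d$ is the volume assigned to the cell.

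Given the choices in the first $i-1$ directions, $Y_i$ has mean at most $Y_{i-1}$. It is a sum of independent variables in $[0,1]$, because two boxes of one chain never take the same interval. The Chernoff bound gives
\[
\Pr\bigl[Y_i>(1+\varepsilon)Y_{i-1}+x\bigr]\leq(1+\varepsilon)^{-x}.
\]
There are $n^{O(1)}$ cells, and $\varepsilon^{-1}\log n=O(S)$. So with probability at least $1/2$, every cell of every class $\tau$ receives volume at most
\[
y_\tau=(1+\varepsilon)^dS^d\vol_\tau/a^d+O(S).
\]
Its boxes then fit into a box with sides
\[
x_\tau=w_{\tau,1}\Bigl(1+\frac{y_\tau}{(S-1)^{d-1}}\Bigr),\quad Sw_{\tau,2},\ \dots,\ Sw_{\tau,d}.
\]
For cubes this is Theorem~\ref{th:MM}. In the general case, the boxes of a class are congruent and are stacked in layers of $S^{d-1}$.

\emph{Slabs.} For each class $\tau$ and each interval of its grid in direction $1$ that lies in $[0,a']$, create a slab of thickness $x_\tau$. Arrange all slabs along direction $1$, sorted by the midpoints of their intervals. Put the contents of each cell into its slab, keeping its intervals in the other directions.

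The boxes do not overlap. Along a chain the assigned intervals are increasing and have disjoint interiors, so all order constraints hold. The total thickness of the slabs is at most
\[
\sum_\tau\frac{a'x_\tau}{Sw_{\tau,1}}
\leq a'\Bigl(\bigl(1+O(\varepsilon)\bigr)\sum_\tau\frac{\vol_\tau}{a^d}+O(Q/S)\Bigr)
\leq\bigl(1+O(\varepsilon)\bigr)a'.
\]
The packing thus has side at most $(1+O(\varepsilon))a+O(Q/\varepsilon)$.
\end{proof}

\section{Worst-Case Instances}\label{sec:lower}

\subsection{Large Components}
The second term in Theorem~\ref{th:main} cannot be replaced by a function of $\ell$ and $m$ of smaller order.

\begin{proposition}\label{prop:weak}
For all $1\leq\ell\leq m\leq n$, there is an instance satisfying the assumptions of Theorem~\ref{th:main} with $\OPT\geq\frac12\ell^{1-1/d}m^{1/d}$.
\end{proposition}

\begin{proof}
Take $\ell$ groups of $\lfloor m/\ell\rfloor$ cubes, and let each group precede the next one in every direction. The remaining cubes are unconstrained. By the inequality of arithmetic and geometric means, the sides of the bounding box of a group sum to at least $d\lfloor m/\ell\rfloor^{1/d}$. The projections of these boxes have disjoint interiors in each direction. Hence $d\cdot\OPT\geq\ell d\lfloor m/\ell\rfloor^{1/d}$.
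\end{proof}

For $m=n=\ell^d$, the ratio $\OPT/\max\{a,\ell\}$ is $\Omega(n^{(d-1)/d^2})$. This is the worst case for unit cubes: Theorem~\ref{th:main} with $m=n$ gives $\OPT=O(a\ell^{1-1/d})$, and $a\ell^{1-1/d}\leq a^{1-1/d}\max\{a,\ell\}$.

\subsection{Short Chains}
The next instances show that the two terms in Corollary~\ref{cor:chains} can add up even when the first one is much larger.

\begin{proposition}\label{prop:add}
Let $\ell$ be sufficiently large, and let $n$ be a positive multiple of $\ell$ with $n^{1/d}\leq\ell^{4/3}$. There are $n$ unit cubes with disjoint chains of $\ell$ elements in directions $1$ and $2$, and no other constraints, such that
\[
\OPT\geq n^{1/d}+\frac{\lfloor\ell/16\rfloor}{2d}.
\]
\end{proposition}

\begin{proof}
Let $N=n/\ell$ and $k=\lfloor\ell/16\rfloor$. The cubes are the pairs $(x,j)$ with $1\leq x\leq N$ and $1\leq j\leq\ell$. Choose independent uniformly random permutations $\alpha_1,\dots,\alpha_\ell$ of $\{1,\dots,N\}$. For each $x$, impose
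\[
(x,1)\prec_1\dots\prec_1(x,\ell),\qquad(\alpha_1(x),1)\prec_2\dots\prec_2(\alpha_\ell(x),\ell).
\]

Fix a prefix length in $\{0,\dots,k\}$ for each of these $2N$ chains. Let $U$ and $W$ be the unions of the prefixes in directions $1$ and $2$. Let $u_j$ and $w_j$ count their elements with second entry $j$. Both sequences are nonincreasing, so Chebyshev's sum inequality gives
\[
E:=\mathbb E|U\cap W|=\frac1N\sum_{j=1}^ku_jw_j\geq\frac{|U||W|}{kN}.
\]
The variable $|U\cap W|$ is a sum of independent hypergeometric variables. The Chernoff bound applies to such sums~\cite{Hoeff}, so $|U\cap W|\leq E/2$ has probability at most $e^{-E/8}$.

Put $E_0=k\ell a^{d-2}/4$. There are $(k+1)^{2N}$ choices of prefix lengths, and for large $\ell$,
\[
2N\ln(k+1)\leq2a^{d-2}\ell^{5/3}\ln\ell<E_0/8.
\]
We can therefore fix the permutations so that $|U\cap W|>E/2$ whenever $E\geq E_0$.

Consider a packing of side $s$. Rounding down, we may assume that $s$ and all coordinates are integers. Let $U$ and $W$ consist of the cubes in the first $k$ unit layers of directions $1$ and $2$, respectively. These are unions of prefixes of length at most $k$, and $|U\cap W|\leq k^2s^{d-2}$. If both sets had at least $ks^{d-1}/2$ elements, then $n\leq s^d$ would give
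\[
E\geq k\ell s^{d-2}/4\geq\max\{E_0,\,4k^2s^{d-2}\},
\]
contrary to the choice of the permutations. So at least $ks^{d-1}/2$ slots are empty. It follows that $n\leq s^{d-1}(s-k/2)\leq(s-k/(2d))^d$.
\end{proof}

\subsection{Cubes of Different Sizes}
The logarithmic gap for strip packing~\cite{ABI} uses chains of geometrically decreasing items, separated by items as wide as the strip; see also~\cite{DS}. With orders in all directions, tiny cubes can act as separators, whatever the size of the container.

\begin{proposition}\label{prop:log}
For infinitely many $n$, there are $n$ cubes of total volume at most $1$, with disjoint chains of length at most $2$ in every direction, such that $\OPT=\Omega(\log n)$.
\end{proposition}

\begin{proof}
For $j=1,\dots,K$, let $C_j$ be a sequence of $7^j$ cubes of side $7^{-j}$. A \emph{gap} is a pair of consecutive cubes in some $C_j$. Let $\Gamma$ be the set of gaps. For each $(\gamma_1,\dots,\gamma_d)\in\Gamma^d$, add a \emph{separator}, a cube of side $|\Gamma|^{-d}$.

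The order $P_i$ consists of the chains $C_1,\dots,C_K$, with each separator inserted into its gap $\gamma_i$. Separators in the same gap are put in any linear order. Every chain has length at most $2$, the volume is less than $1$, and $\log n=\Theta(K)$.

Consider a packing. Call a cube of some $C_j$ \emph{free} in direction $i$ if its projection onto the $i$th axis does not contain the projections of both cubes of any gap. Every such cube is free in some direction. Otherwise we would obtain a gap for each direction, and the corresponding separator would lie inside the cube.

Let $X_{i,j}$ be the union of the projections of those cubes of $C_j$ that are free in direction $i$. Writing $|\cdot|$ for length, we have $\sum_i|X_{i,j}|\geq1$ for each $j$. A free projection overlaps at most three projections from any $C_{j'}$ in positive length, since otherwise it would contain two consecutive ones. Thus
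\[
\sum_{j'>j}|X_{i,j}\cap X_{i,j'}|\leq\sum_{j'>j}3\cdot7^{j-j'}|X_{i,j}|\leq\tfrac12|X_{i,j}|.
\]
The sets $X_{i,j}\setminus\bigcup_{j'>j}X_{i,j'}$ are disjoint for fixed $i$, so the side of the packing is at least $\frac12\sum_j|X_{i,j}|$. Averaging over $i$ gives $\OPT\geq K/(2d)$.
\end{proof}

Together with Theorem~\ref{th:sizes}, this determines the worst-case ratio for cubes with chain constraints. For general boxes with chain constraints, our bounds place it between $\Omega(\log n)$ and $O(\log^dn)$, and we do not know its exact order.

\end{document}
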